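\documentclass[reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\nb}{\mathbf n}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Haf}{\operatorname{Haf}}
\newcommand{\poly}{\operatorname{poly}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\hs}{\mathrm{hs}}
\newcommand{\sym}{\mathrm{Sym}}
\newcommand{\U}{\mathrm U}
\newcommand{\gs}[1]{\mathcal G^{\mathrm{sym}}_{#1}}
\newcommand{\ev}{\mathcal E}
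\newcommand{\ghe}{|\mathrm{GHE}|^2_\pm}

\begin{document}
\title[Hiding hafnians beyond the total variation threshold]{Hiding hafnians beyond the total variation threshold in Gaussian boson sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hardness reductions for Gaussian boson sampling with $M$ modes, $K$ equally squeezed inputs and $N$ photons hide a symmetric Gaussian matrix in a Haar random interferometer, up to small total variation distance. This is known to be possible for $N=o(\sqrt K)$. We ask how large $N$ can be if only the hafnian has to be hidden. We show that an exchange of singular values turns a Gaussian matrix into an exactly Haar random interferometer, and changes the normalized hafnian by $O(N/K^{2/3})$ in mean square. If $N=o(K)$ and $K/M$ stays away from $1/2$, then the matrices themselves are at total variation distance $1-o(1)$ once $N\gg\sqrt K$, and no unitarily equivariant coupling keeps the hafnians correlated once $N\gg K^{2/3}$. We then remove the hiding error by low-degree extrapolation. Treating real arithmetic as exact, we prove that an efficient approximate classical sampler for one polynomial-size family of Haar random experiments, with mean photon number $N$, $K\ge N^{3/2+a}$ for a fixed $a>0$, and $M\ge N^2$, puts additive estimation of Gaussian hafnians in $\mathsf{FBPP}^{\mathsf{NP}}$. The previous reduction from this problem needs $K\gg N^2$.
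\end{abstract}

\maketitle

\section{Introduction}

In Gaussian boson sampling (GBS) \cite{HKS,KHS}, $K$ of $M$ optical modes are prepared in squeezed vacuum states with a common parameter $s>0$, and the others are left empty. The light passes through an interferometer $U\in\U(M)$, and the photons in each mode are counted. A pattern $\nb=(\nb_1,\dots,\nb_M)$ with $N=2n$ photons in total appears with probability
\begin{align}\label{eq:prob}
p_\nb(U)=\frac{\tanh^Ns}{\cosh^Ks}\,\frac{|\Haf[(UI_KU^T)_\nb]|^2}{\nb!}.
\end{align}
Here $I_K$ is the projection onto the first $K$ coordinates, $\nb!=\prod_i\nb_i!$, and $Y_\nb$ is the $N\times N$ matrix in which row and column $i$ of $Y$ are repeated $\nb_i$ times.

Following Aaronson and Arkhipov \cite{AA}, the case for classical hardness of GBS has two parts. One is the conjecture that hafnians of Gaussian matrices are hard to estimate. The other is \emph{hiding}: a given Gaussian matrix is placed inside $UI_KU^T$ in such a way that $U$ looks Haar random. Shou, Gorshkov, Galitski and Miller \cite{SGGM}, extending the case $K=M$ of \cite{SMG}, proved that the rescaled $N\times N$ corner of $UI_KU^T$ is close in total variation distance (TVD) to a symmetric matrix with independent Gaussian entries if $N=o(\sqrt K)$. They showed that the usual rejection sampler cannot in general implement this hiding, and completed the reduction by generating approximately Haar instances with an $\mathsf{NP}$ oracle.

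However, the reduction reads only one number from the hidden matrix. This suggests the following question.
\begin{quote}
\emph{Can the hafnian of a Gaussian matrix be hidden in a Haar random experiment when the matrix itself cannot?}
\end{quote}
We show that it can, for all $N=o(K^{2/3})$, and we extend the hardness reduction accordingly.

\subsection{Preliminaries}

Let $\sym_m$ be the space of complex symmetric $m\times m$ matrices. Let $\gs m$ be the law on $\sym_m$ with independent entries, $\CN(0,2)$ on the diagonal and $\CN(0,1)$ above it. This is the standard Gaussian measure for the real inner product $\Re\Tr(Y^\dagger Y')$. For the top left $m\times K$ block $U_{mK}$ of $U$, put
\[
Z_m(U)=MK^{-1/2}U_{mK}U_{mK}^T .
\]
For an $N$-photon pattern $\nb$ supported on the first $m$ modes, define the normalized hafnian
\[
H_\nb(Y)=\frac{\Haf(Y_\nb)}{\sqrt{\nb!\,(N-1)!!}},\qquad Y\in\sym_m .
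\]
If $X\sim\gs m$ and $U$ is Haar random, then (see Lemma~\ref{lem:schur})
\begin{align}\label{eq:nu}
\E|H_\nb(X)|^2=1,\qquad \E|H_\nb(Z_m(U))|^2=\nu_N^2:=\frac{\prod_{j=0}^{n-1}(1+2j/K)}{\prod_{j=0}^{N-1}(1+j/M)} .
\end{align}

Every $Y\in\sym_m$ has a Takagi factorization $Y=VdV^T$, where $V\in\U(m)$ and $d$ is the decreasing vector of singular values, viewed as a diagonal matrix. If these are distinct and positive, $V$ is unique up to the signs of its columns. We call a coupling $(X,Z)$ of two random matrices in $\sym_m$ \emph{equivariant} if $(VXV^T,VZV^T)$ has the same law as $(X,Z)$ for every $V\in\U(m)$.

Our algorithms use \emph{exact arithmetic}: sampling a Gaussian, and the standard matrix operations and factorizations, count as exact polynomial-time steps. Samplers and $\mathsf{NP}$ oracles remain Boolean, and see polynomially many bits of each entry of a unitary. This is the customary idealization \cite[\S2]{AA}, and \cite{SGGM} makes a formal finite-precision assumption for the same purpose. We do not carry out a rounding analysis.

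\subsection{Main results}

Let $m=\lfloor K^{2/3}\rfloor$. The following \emph{singular value exchange} maps $X\sim\gs m$ to a unitary $U$.
\begin{enumerate}[1.]
\item Factor $X=V\sigma V^T$, choosing the signs of the columns of $V$ uniformly at random.
\item Draw an independent Haar random $U_0\in\U(M)$, and factor $Z_m(U_0)=V_0\phi V_0^T$.
\item Output $U=(VV_0^\dagger\oplus I_{M-m})U_0$.
\end{enumerate}
Then $Z_m(U)=V\phi V^T$ has the Takagi vectors of $X$ and fresh singular values. A smaller Gaussian input is first padded to size $m$ with independent Gaussian entries.

\begin{thm}[hiding the hafnian]\label{thm:hide}
Let $K\le M$, $m=\lfloor K^{2/3}\rfloor$ and $X\sim\gs m$. The output $U$ of the singular value exchange is exactly Haar distributed. For every even $N\ge2$ and every $N$-photon pattern $\nb$ supported on the first $m$ modes,
\begin{align}\label{eq:hide}
\E\left|\nu_N^{-1}H_\nb(Z_m(U))-H_\nb(X)\right|^2\le \frac{CN}{K^{2/3}},
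\end{align}
where $C$ is an absolute constant.
\end{thm}

The exchange involves no rejection step and no oracle. For $N\le m$ it couples the $N\times N$ corners of $X$ and $Z_m(U)$ equivariantly. Away from $K=M/2$, the next theorem shows that Theorem~\ref{thm:hide} goes beyond any possible TVD statement, and that the exponent $2/3$ is optimal for equivariant couplings.

\begin{thm}[limits of hiding]\label{thm:limit}
For each $\theta>0$ there are $c,C>0$ such that the following hold whenever $|K/M-1/2|\ge\theta$ and $N\le cK$ is even. Let $X\sim\gs N$, and let $Z=Z_N(U)$ with $U$ Haar random.
\begin{enumerate}[(i)]
\item $d_\tv(X,Z)\ge1-Ce^{-cN^4/K^2}-Ce^{-4N}$.
\item For every equivariant coupling of $X$ and $Z$, and every $N$-photon pattern $\nb$ on $N$ modes,
\[
\left|\E\big[\nu_N^{-1}H_\nb(Z)\overline{H_\nb(X)}\big]\right|\le Ce^{-cN^3/K^2}.
\]
\end{enumerate}
\end{thm}

The error in \eqref{eq:hide} is fixed by the size of the experiment, while a hardness reduction has to reach every inverse polynomial accuracy. We state the estimation problem for a general pattern.

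\begin{problem}\label{prob}
Given an $N$-photon pattern $\nb$ on $N$ modes, a matrix $X\sim\gs N$, and $\varepsilon,\delta\in(0,1)$, estimate $|H_\nb(X)|^2$ to within $\pm\varepsilon$, with probability at least $1-\delta$ over $X$ and the algorithm.
\end{problem}

The case $\nb=(1,\dots,1)$, in time $\poly(N,1/\varepsilon,1/\delta)$, is the problem $\ghe$ of \cite{SGGM}. Let $\pi(\nb)$ be the fraction of all $\binom{M+N-1}{N}$ patterns of $N$ photons in $M$ modes that are rearrangements of $\nb$.

\begin{thm}[hardness reduction]\label{thm:hard}
Fix $a,b>0$. Consider a family of experiments with efficiently computable parameters $(M,K,s)$, one triple for each even $N$, such that
\[
N^{3/2+a}\le K\le M\le N^b,\qquad K\sinh^2s=N .
\]
Suppose a classical algorithm, given $N$, $U$ and $\beta>0$, samples in time $\poly(N,1/\beta)$ from a distribution $q(U)$ with $\E\, d_\tv(p(U),q(U))\le\beta$, where the expectation is over Haar random $U$. Then a randomized algorithm with exact arithmetic and an $\mathsf{NP}$ oracle solves Problem~\ref{prob} in time $\poly(N,1/\varepsilon,1/\delta,1/\pi(\nb))$. In particular, if $M\ge N^2$, then $\ghe\in\mathsf{FBPP}^{\mathsf{NP}}$ with exact arithmetic.
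\end{thm}

It is conjectured that $\ghe$ is $\#\mathsf P$-hard \cite[Conjecture 2]{SGGM}. Theorem~\ref{thm:hard} makes this same conjecture apply to more experiments.

\begin{rmk}
\begin{enumerate}[(i)]
\item The reduction in \cite{SGGM} takes $K=\Omega(N^2/\delta^2)$, so it uses squeezing $s=O(K^{-1/4})$ and an experiment that depends on $\delta$. Theorem~\ref{thm:hard} allows $s=K^{-1/6-O(a)}$, and one experiment serves for all $\varepsilon$ and $\delta$.

\item If $M\ll N^2$, for instance if $K=M\approx N^{3/2+a}$, typical outputs have collisions. At most a fraction $M(N/M)^3=o(1)$ of patterns have an entry above $2$, and the others fall into $n+1$ rearrangement classes. The largest class therefore has $\pi(\nb)=\Omega(1/N)$. So we obtain a polynomial reduction from hafnians of $\gs N$ matrices with some rows and columns doubled. Hardness of that problem is a separate conjecture.

\item Zhao \cite{Zhao} proved a TVD bound $O(N^2/M)$ for every $K$, with the reference matrix $GG^T/\sqrt K$ for an $N\times K$ Gaussian $G$. That matrix has dependent entries, and the bound gives no reduction from $\ghe$ when $K\ll N^2$. Bouland et al.\ \cite{BBD} treat linearly many modes, assuming hardness for Haar submatrices themselves. Grier et al.\ \cite{GBA} program the singular values of the input into unequal squeezers. In our setting the squeezers are fixed, and the input adopts the singular values of the experiment.

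\item The normalized fourth moment of $|\Haf(GG^T)|$ is already superpolynomial when $K=o(N^2/\log N)$ \cite{SEW}. This does not conflict with \eqref{eq:hide}, which is a second moment bound.
\end{enumerate}
\end{rmk}

Several ingredients come from earlier work. The fact that the Haar and Gaussian ensembles differ only in their singular values underlies the TVD estimates in \cite{AA,Zhao}. Extrapolating a low-degree polynomial from a short interval is the method used by Aaronson and Brod \cite{AB} for lost photons, and Lemma~\ref{lem:dom} is a one-sided relative of the shift invariance of Haar submatrices in \cite{BBD}. The exponent $2/3$ also has a simple heuristic explanation. Correcting the singular values of an $N\times N$ Gaussian matrix moves each entry by about $N/K$, and Gaussian permanents are known to tolerate independent noise of size $o(N^{-1/2})$ per entry \cite{KK}. Our perturbation is strongly correlated with the matrix, so it needs a different argument.

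\subsection{Outline}
Constants $c,C>0$ may change from line to line. They are absolute in Sections~\ref{sec:sv} and \ref{sec:hide}, and may depend on $\theta$ in Section~\ref{sec:limit} and on $a,b$ in Section~\ref{sec:hard}. We write $\|\cdot\|$ for the operator norm.
\begin{itemize}
\item Section~\ref{sec:sv} compares the singular values of the two ensembles, through a Wasserstein bound that remains useful after TVD closeness fails.
\item Section~\ref{sec:hide} proves Theorem~\ref{thm:hide}, along with a stronger bound on Taylor coefficients.
\item Section~\ref{sec:limit} proves Theorem~\ref{thm:limit}.
\item Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}.
\end{itemize}

\section{Comparison of singular values}\label{sec:sv}

In this section $U$ is Haar random, $K$ is large, and $m\le c_0K$ is arbitrary, for a small constant $c_0$. Write the first $m$ rows of $U$ as $(A\;B)$ with $A=U_{mK}$, and set $Z=Z_m(U)$. Define
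\[
S=\frac MKAA^\dagger=\frac MK(I-BB^\dagger),\qquad \hat A=\begin{pmatrix}A\\ \bar A\end{pmatrix},\qquad
\Gamma(S,Y)=\begin{pmatrix}S&Y/\sqrt K\\ \bar Y/\sqrt K&\bar S\end{pmatrix}.
\]
Then $\Gamma:=\Gamma(S,Z)=\frac MK\hat A\hat A^\dagger$. Let $\kappa=(K-2m-1)/2$ and $\tau=\sqrt{m/K}$.

We write $O_*(x)$ for a random matrix whose operator norm is at most $C_px$ in $L^p$, for each fixed $p$ and all $K\ge K_0(p)$. Such bounds are preserved by conditional expectations, and they multiply by H\"older's inequality.

\begin{lem}\label{lem:gram}
\begin{enumerate}[(a)]
\item The matrix $\Gamma^{-1/2}\hat A$ is independent of $(B,Z)$. Given $B$, the density of $Z$ is
\begin{align}\label{eq:dens}
f(z|S)=c_{m,K}(\det S)^{m-K}\det\Gamma(S,z)^\kappa\,\mathbf 1_{\Gamma(S,z)>0}.
\end{align}
\item $\Gamma-I=O_*(\tau)$, $\Gamma^{-1}=O_*(1)$, and $\P[\|\Gamma-I\|>1/2]\le Ce^{-cK}$.
\end{enumerate}
\end{lem}

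\begin{proof}
(a) Multiplying $A$ on the right by a real orthogonal matrix preserves the law of $(A\;B)$ and fixes $(B,Z)$. This action is transitive on the possible values of $\Gamma^{-1/2}\hat A$, which proves the independence.

Given $B$, we have $A=(KS/M)^{1/2}W$, where $W$ is uniform among $m\times K$ matrices with orthonormal rows, as in \cite[\S2]{SGGM}. The same is true, given $S$, if $A$ is replaced by a matrix of iid $\CN(0,1/M)$ entries. For that matrix, $K\Gamma$ is a fixed unitary conjugate of a real $2m\times2m$ Wishart matrix with $K$ degrees of freedom. So $(S,Z)$ has density proportional to $(\det\Gamma)^\kappa e^{-K\Tr S}$, while $S$ has the complex Wishart density, proportional to $(\det S)^{K-m}e^{-K\Tr S}$. Dividing gives \eqref{eq:dens} for almost every $S$, and then for every $S>0$ by continuity.

(b) Consider a real standard Gaussian $k\times L$ matrix with $k\le L/4$. Its singular values lie within $\sqrt k+t$ of $\sqrt L$ with probability at least $1-2e^{-t^2/2}$ \cite[Theorem II.13]{DS}. For $t\ge1$, the smallest is below $c\sqrt L/t$ with probability at most $t^{-(L-k+1)}$ \cite[Proposition 10.4]{HMT}. Hence the bounds in (b) hold for a normalized real $2m\times 2m$ Wishart matrix with at least $K$ degrees of freedom, and for the diagonal blocks of its unitary conjugates.

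Now realize $(A\;B)$ as $(GG^\dagger)^{-1/2}G$, with $G$ an $m\times M$ standard complex Gaussian matrix. Then $\Gamma=R\Gamma'R$, where $\Gamma'$ is the Gaussian version of $\Gamma$ from part (a), and $R$ is the direct sum of $(GG^\dagger/M)^{-1/2}$ and its complex conjugate. Both $\Gamma'$ and $GG^\dagger/M$ are of the type just described, so (b) follows if $c_0$ is small.
\end{proof}

\begin{prop}[Wasserstein hiding]\label{prop:w2}
There is a coupling of $Z$ with $X\sim\gs m$ such that $\E\|Z-X\|_\hs^2\le Cm^4/K^2$.
\end{prop}

\begin{proof}
Let $f(z)=\E f(z|S)$ be the density of $Z$. By Talagrand's transport inequality \cite{Tal} and the Gaussian logarithmic Sobolev inequality \cite{Gro}, the optimal coupling satisfies
\begin{align}\label{eq:fisher}
\E\|Z-X\|_\hs^2\le\E\|\nabla\log f(Z)+Z\|_\hs^2 .
\end{align}
Put $\Delta=S-I$. Lemma~\ref{lem:gram}(b) gives $\Delta=O_*(\tau)$, $Z=O_*(\sqrt K\tau)$, and
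\[
\Gamma^{-1}=I-(\Gamma-I)+(\Gamma-I)^2+O_*(\tau^3),\qquad S^{-1}=I-\Delta+O_*(\tau^2).
\]
Differentiating \eqref{eq:dens}, with subscripts denoting $m\times m$ blocks, we obtain
\begin{align}
\nabla_z\log f(Z|S)&=2\kappa K^{-1/2}(\Gamma^{-1})_{12}=-Z+\Delta Z+Z\bar\Delta+O_*(\sqrt K\tau^3),\label{eq:scoreZ}\\
\nabla_S\log f(Z|S)&=2\kappa(\Gamma^{-1})_{11}-(K-m)S^{-1}=O_*(K\tau^2).\label{eq:scoreS}
\end{align}

The key point is that conditioning on $Z$ makes $\Delta$ smaller by a factor $\tau$:
\begin{align}\label{eq:cond}
\E[\Delta\,|\,Z]=O_*(\tau^2).
\end{align}
If $K=M$ then $\Delta=0$. Otherwise, for a $K\times(M-K)$ matrix $\xi$, let $\partial$ be the derivative at $t=0$ along
\[
U\mapsto U\exp\left[t\begin{pmatrix}0&\xi\\-\xi^\dagger&0\end{pmatrix}\right].
\]
Thus $\partial A=-B\xi^\dagger$ and $\partial B=A\xi$. With $J=A\xi B^\dagger+B\xi^\dagger A^\dagger$, we have $\partial S=-\frac MKJ$ and $\partial J=2A\xi\xi^\dagger A^\dagger-2B\xi^\dagger\xi B^\dagger$. If $\xi$ has iid $\CN(0,1)$ entries, then for any fixed matrix $Q$,
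\[
\E_\xi\,\partial J=2K\Delta,\qquad \E_\xi[J\Tr(JQ)]=AA^\dagger QBB^\dagger+BB^\dagger QAA^\dagger .
\]
Haar invariance gives $\E\,\partial[JF(S)]=0$ for each $\xi$ and each $C^1$ function $F$. Averaging over $\xi$ yields
\begin{align}\label{eq:ibp}
2K\,\E[\Delta F(S)]=\E\big[S\,\nabla F(S)\,BB^\dagger+BB^\dagger\,\nabla F(S)\,S\big].
\end{align}
Take $F=f(z|\cdot)$ for a fixed invertible $z$. This function is $C^1$, because $\kappa>1$ and because $\Gamma(S,z)>0$ and $\|S\|\le M/K$ force $S\ge zz^\dagger/M$. Divide \eqref{eq:ibp} by $f(z)$ and apply Bayes' rule. Then \eqref{eq:scoreS} and $\|B\|\le1$ give \eqref{eq:cond}.

Finally, $\nabla\log f(Z)=\E[\nabla_z\log f(Z|S)\,|\,Z]$. By \eqref{eq:scoreZ} and \eqref{eq:cond}, this equals $-Z+O_*(\sqrt K\tau^3)$. So the right side of \eqref{eq:fisher} is at most $CmK\tau^6=Cm^4/K^2$.
\end{proof}

We will use this coupling only to compare expectations, so it never has to be computed. Let $\sigma$ and $\phi$ be the decreasing singular value vectors of $X\sim\gs m$ and of $Z$.

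\begin{lem}\label{lem:conc}
There is a function $\tilde\phi$ of $U$, equal to $\phi$ when $\|\Gamma-I\|\le1/2$, with the following properties.
\begin{enumerate}[(a)]
\item If $F:\R^m\to\R$ is $1$-Lipschitz and $x$ is $\sigma$ or $\tilde\phi$, then $\E e^{\lambda(F(x)-\E F(x))}\le e^{C\lambda^2}$ for all $\lambda\in\R$.
\item $\E\sigma_1+\E\tilde\phi_1\le C\sqrt m$ and $\|\E\tilde\phi-\E\sigma\|_2\le C(1+m^2/K)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\tilde A$ be the Hilbert--Schmidt projection of $A$ onto the convex set $\{\|A\|\le2\sqrt{K/M}\}$. Let $\tilde\phi$ be the singular value vector of $\tilde Z=MK^{-1/2}\tilde A\tilde A^T$. The map $U\mapsto\tilde Z$ is $4\sqrt M$-Lipschitz in the Hilbert--Schmidt norm, and the singular value vector is a $1$-Lipschitz function of a matrix. An $L$-Lipschitz function on $\U(M)$ is subgaussian with variance parameter $CL^2/M$ \cite[Theorem 5.17]{Mec}. This and Gaussian concentration prove (a).

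We have $\|\tilde Z\|\le4\sqrt K$, $Z=O_*(\sqrt m)$ and $\P[\tilde Z\ne Z]\le Ce^{-cK}$, so $\E\|\tilde Z-Z\|_\hs\le C$. Part (b) now follows from the standard bound $\E\|X\|\le C\sqrt m$ and from Proposition~\ref{prop:w2}.
\end{proof}

\section{Proof of Theorem~\ref{thm:hide}}\label{sec:hide}

We first average over Takagi vectors, using standard facts about squeezed states. For a square matrix $Q$, let
\[
h_n(Q)=[u^n]\det(I-uQ)^{-1/2}=[u^n]\exp\sum_{r\ge1}\frac{u^r}{2r}\Tr Q^r ,
\]
where $[u^n]$ extracts a coefficient.

\begin{lem}\label{lem:schur}
Let $m\le M$, and let $\nb$ be an $N$-photon pattern on $m$ modes. For $Y,Y'\in\sym_m$ and Haar random $V\in\U(m)$,
\begin{align}\label{eq:schur}
\E\big[H_\nb(VYV^T)\overline{H_\nb(VY'V^T)}\big]=\frac{h_n(YY'^\dagger)}{(N-1)!!\binom{m+N-1}N}.
\end{align}
Consequently \eqref{eq:nu} holds. Moreover, let $2N\le K$, let $Y$ have the law $\gs m$ or that of $Z_m(U)$, and let $\mathcal F$ be an event such that the law of $Y$ given $\mathcal F$ is invariant under all maps $Y\mapsto VYV^T$. Then
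\begin{align}\label{eq:bad}
\E[|H_\nb(Y)|^2;\mathcal F]\le2^N\,\P[\mathcal F]^{1/2}.
\end{align}
\end{lem}

\begin{proof}
The numbers $\Haf(Y_\nb)/\sqrt{\nb!}$ are the coefficients of $e^{z^TYz/2}$ in the orthonormal basis $z^\nb/\sqrt{\nb!}$ of Fock space. For small $Y,Y'$, the inner product of $e^{z^TYz/2}$ and $e^{z^TY'z/2}$ is the Gaussian integral $\det(I-YY'^\dagger)^{-1/2}$. By homogeneity, their parts of degree $N$ have inner product $h_n(YY'^\dagger)$. The group $\U(m)$ acts unitarily and irreducibly on the homogeneous polynomials of degree $N$, so Schur orthogonality gives \eqref{eq:schur}.

The right side of \eqref{eq:schur} does not depend on $\nb$. We may therefore compute with $\nb=(N,0,\dots,0)$, for which
\begin{align}\label{eq:one}
H_\nb(Y)=Y_{11}^n/\sqrt{2^nn!}.
\end{align}
This gives the first identity in \eqref{eq:nu}. The second is \eqref{eq:schur} with $m=M$ and $Y=Y'=MK^{-1/2}I_K$. Applying \eqref{eq:nu} with $2N$ photons gives $\E|Y_{11}|^{2N}\le 2^NN!\cdot2^N$ for both ensembles. Then \eqref{eq:bad} follows from \eqref{eq:one}, the Cauchy--Schwarz inequality, and $N!\le2^N(n!)^2$.
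\end{proof}

Now let $m=\lfloor K^{2/3}\rfloor$ and run the singular value exchange. By invariance of $\gs m$, the matrix $V$ is Haar random and independent of $(\sigma,U_0,V_0)$. Hence $VV_0^\dagger$, $U_0$ and $\sigma$ are independent, and so
\begin{align}\label{eq:haar}
U\text{ is Haar random and independent of }\sigma .
\end{align}
Write $Z=Z_m(U)=V\phi V^T$, $H=H_\nb$ and $\eta=\sqrt{N/m}$. The left side of \eqref{eq:hide} is at most $4$, so we may assume that $\eta$ is below a small constant. In particular $m$ and $K$ are large.

Define $\tilde\phi$ from $U_0$ as in Lemma~\ref{lem:conc}, and put $\mu=\E\sigma$ and $\mu'=\E\tilde\phi$. We have $\E\|\sigma\|_2^2=m(m+1)$, and each $\sigma_j$ has variance at most $1$ by the Gaussian Poincar\'e inequality. Since $m^2/K\le\sqrt m$, Lemma~\ref{lem:conc} gives
\begin{align}\label{eq:mu}
m\le\|\mu\|_2\le m+1,\qquad\|\mu\|_\infty\le C\sqrt m,\qquad\|\mu'-\mu\|_2\le C\sqrt m .
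\end{align}
Let $\ev$ be the event that $\|\Gamma-I\|\le1/2$ for $U_0$, and that $\|\sigma-\mu\|_2$ and $\|\tilde\phi-\mu\|_2$ are both at most $C_0\sqrt m$. Each coordinate of $\sigma$ and $\tilde\phi$ has bounded variance, so these two norms have means $O(\sqrt m)$. For a large constant $C_0$, Lemmas~\ref{lem:gram}(b) and \ref{lem:conc}(a) give
\begin{align}\label{eq:E}
\P[\ev^c]\le Ce^{-cm}.
\end{align}
The event $\ev$ is determined by $(\sigma,U_0)$, so it is independent of $V$.

\begin{lem}\label{lem:stable}
For $d\in\C^m$ let $\Psi(d)=\E_V|H(VdV^T)|^2$. There is $w\in\R^m$ with $\langle w,\mu\rangle=N$ and $\|w\|_2\le C\eta^2$ such that
\[
\Psi(d)\le Ce^{\langle w,\Re d-\mu\rangle}\qquad\text{whenever }\ \|d-\mu\|_2\le\frac m{6\sqrt N}.
\]
\end{lem}

\begin{proof}
Choose $u\in(0,\mu_1^{-2})$ so that $\sum_ju\mu_j^2/(1-u\mu_j^2)=N$. By \eqref{eq:mu}, we have $cN/m^2\le u\le2N/m^2$ and $u\mu_j^2\le C\eta^2\le1/16$. Set $w_j=u\mu_j/(1-u\mu_j^2)$, which has the two stated properties. For $d$ as in the lemma, $u\|d-\mu\|_2^2\le1/16$, and so $u|d_j|^2\le1/4$ for all $j$.

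Let $\Pi_r$, $r\ge1$, be independent Poisson variables with means $\lambda_r=\frac{u^r}{2r}\sum_j|d_j|^{2r}$. Let $\Sigma_d=\sum_rr\Pi_r$ and $\Lambda(d)=\sum_r\lambda_r=-\frac12\sum_j\log(1-u|d_j|^2)$. Comparing generating functions,
\begin{align}\label{eq:poisson}
h_n(dd^\dagger)=u^{-n}e^{\Lambda(d)}\,\P[\Sigma_d=n].
\end{align}
Since $\lambda_1\ge cn$, conditioning on $(\Pi_r)_{r\ge2}$ gives $\P[\Sigma_d=n]\le Cn^{-1/2}$.

For $d=\mu$ we have $\E\Sigma_\mu=n$, and $\Sigma'=\sum_{r\ge2}r\Pi_r$ has mean and variance at most $C\eta^2n$. Thus $n/2\le\lambda_1\le n$. By Chebyshev's inequality, $n-\Sigma'$ lies within $\sqrt n/4$ of $\lambda_1$ with probability at least $1/2$. Each integer in this range has probability at least $cn^{-1/2}$ under $\Pi_1$. Hence $\P[\Sigma_\mu=n]\ge cn^{-1/2}$.

The function $-\frac12\log(1-u|z|^2)$ has Hessian of norm at most $Cu$ on the disc $u|z|^2\le1/4$. Therefore $\Lambda(d)-\Lambda(\mu)\le\langle w,\Re d-\mu\rangle+C$. By \eqref{eq:schur} and \eqref{eq:poisson}, we get $\Psi(d)\le C\Psi(\mu)e^{\langle w,\Re d-\mu\rangle}$. Finally, $\Psi$ is convex by \eqref{eq:one}, so $\Psi(\mu)\le\E\Psi(\sigma)=1$.
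\end{proof}

On the segment joining the two matrices, the hafnian is a polynomial of degree $n$. The next proposition shows that its coefficients decay geometrically, and completes the proof of Theorem~\ref{thm:hide}.

\begin{prop}\label{prop:taylor}
Let $\eta$ be below a small constant and let $\rho=\nu_N^{-1/n}$. Write $H((1-t)\rho Z+tX)=\sum_j\alpha_jt^j$. Then $|\rho-1|\le Cm^{-1/2}$, and
\begin{align}\label{eq:taylor}
\E[|\alpha_j|^2;\ev]\le C(C\eta)^{2j}\quad(j\ge0),\qquad\E|\rho^nH(Z)-H(X)|^2\le C\eta^2 .
\end{align}
\end{prop}

\begin{proof}
We first prove \eqref{eq:taylor}, with constants depending on $C_1$, for any deterministic $\rho$ such that
\begin{align}\label{eq:adm}
|\rho-1|\le C_1m^{-1/2},\qquad|\langle w,\rho\mu'-\mu\rangle|\le C_1\eta .
\end{align}
On $\ev$ we have $(1-t)\rho Z+tX=Vd_tV^T$, where $d_t=(1-t)\rho\tilde\phi+t\sigma$ satisfies $\|d_t-\mu\|_2\le C(1+|t|)\sqrt m$. Take complex $t$ with $|t|=c_1/\eta\ge2$. If $c_1$ is small, Lemma~\ref{lem:stable} applies to $d_t$ on $\ev$. With $x=\Re t$,
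\[
\Re d_t-\mu=(1-x)\rho(\tilde\phi-\mu')+x(\sigma-\mu)+(1-x)(\rho\mu'-\mu).
\]
The vectors $\sigma$ and $\tilde\phi$ are independent, so Lemma~\ref{lem:conc}(a) and \eqref{eq:adm} give
\[
\E[|H(Vd_tV^T)|^2;\ev]=\E[\Psi(d_t);\ev]\le C\exp\left(C|t|^2\eta^4+C|t|\eta\right)\le C .
\]
Parseval's identity on the circle $|t|=c_1/\eta$ gives the first bound in \eqref{eq:taylor}.

Since $H(X)-\rho^nH(Z)=\sum_{j\ge1}\alpha_j$, the event $\ev$ contributes at most $C\eta^2$ to the second bound. By \eqref{eq:bad} and \eqref{eq:E}, its complement contributes at most $C4^Ne^{-cm}$. This is at most $C/m\le C\eta^2$, because $N=\eta^2m$ and $\eta$ is small.

It remains to check \eqref{eq:adm} for $\rho_*=\nu_N^{-1/n}$. Put $\rho_0=N/\langle w,\mu'\rangle$. We have $|\langle w,\mu'\rangle-N|\le C\eta^2\sqrt m=CNm^{-1/2}$, so $\rho_0$ satisfies \eqref{eq:adm}. Applying \eqref{eq:taylor} to $\rho_0$ and comparing $L^2$ norms gives $|\rho_0^n\nu_N-1|\le C\eta$. Hence $|\rho_*/\rho_0-1|\le C\eta/N$. It follows that $|\rho_*-1|\le Cm^{-1/2}$ and $|\langle w,\rho_*\mu'-\mu\rangle|=N|\rho_*/\rho_0-1|\le C\eta$.
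\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}\label{sec:limit}

Here we use Section~\ref{sec:sv} with $m=N$. Both claims are trivial if $N^2/K$ is bounded, so assume it exceeds a large constant. Then $N$ is large too. Write $T_r(Y)=\Tr[(YY^\dagger)^r]$. We will separate the ensembles by the scale invariant statistic $\Phi(Y)=NT_2(Y)/T_1(Y)^2$.

\begin{lem}\label{lem:sep}
There are sets $\mathcal T_X,\mathcal T_Z\subset\sym_N$, defined by conditions on singular values, such that:
\begin{enumerate}[(a)]
\item $\P[X\notin\mathcal T_X]+\P[Z\notin\mathcal T_Z]\le Ce^{-cN^4/K^2}+Ce^{-4N}$;
\item every $Y$ in either set has $\|Y\|\le C\sqrt N$ and $T_1(Y)\ge N^2/2$;
\item $|\Phi(Y)-\Phi(Y')|\ge\theta N/(3K)$ for all $Y\in\mathcal T_X$ and $Y'\in\mathcal T_Z$.
\end{enumerate}
\end{lem}

\begin{proof}
For $Y\in\{X,Z\}$ put $y_Y=\E T_2(Y)/\E T_1(Y)^2$. We have $\E T_1(Y)\ge N^2$ by \eqref{eq:nu} with two photons, and $\E T_2(Y)\le CN^3$. So $y_Y=O(1/N)$.

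The homogeneous quadratic polynomials on $\sym_M$ split into two irreducible representations of $\U(M)$. One is spanned by the four-photon hafnians and the other by the $2\times2$ minors. By Schur's lemma, the ratio of the squared $L^2$ norms under $Z_M(U)$ and under $\gs M$ is a constant on each, say $r_+$ and $r_-$. Clearly $r_+=\nu_4^2$. For any symmetric matrix, $T_1^2+2T_2=8h_2(YY^\dagger)$ is a weighted sum of squared moduli of four-photon hafnians, and $T_1^2-T_2$ is twice the sum of squared moduli of the minors.

For $Z_M(U)$ we have $T_1^2-T_2=M^4(1-1/K)$. Under $\gs M$, a minor whose row and column sets share $2$, $1$ or $0$ indices has second moment $6$, $3$ or $2$. Counting them gives $\E[T_1^2-T_2]=M^2(M^2-1)$. Thus $r_-=(1-1/K)/(1-M^{-2})$. Restricting to the $N\times N$ corners,
\[
\log\frac{1+2y_Z}{1-y_Z}-\log\frac{1+2y_X}{1-y_X}=\log\frac{r_+}{r_-}=\frac3K\left(1-\frac{2K}M\right)+O(K^{-2}).
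\]
The derivative of $\log\frac{1+2y}{1-y}$ is $3+O(1/N)$ in the relevant range, so $|y_Z-y_X|\ge\theta/K$.

Let $\mathcal T_Y$ be the set of matrices with norm at most $C_2\sqrt N$, with $T_1\ge N^2/2$, and with $|\Phi-Ny_Y|\le\theta N/(3K)$. Then (b) and (c) hold. To prove (a), let $\hat T_r=\sum_j\min(x_j,C_2\sqrt N)^{2r}$ for $r=1,2$, where $x$ is $\sigma$ or $\tilde\phi$. For large $C_2$, Lemmas~\ref{lem:gram}(b) and \ref{lem:conc} and $N\le cK$ show that $\|Y\|\le C_2\sqrt N$ and $\hat T_r=T_r(Y)$ outside an event of probability $Ce^{-4N}$. By H\"older's inequality, $\hat T_r-T_r(Y)$ is exponentially small in $L^2$.

Both $\hat T_1/N^2$ and $\hat T_2/N^3$ are $(C/N)$-Lipschitz functions of $x$. Fix a small $c'>0$. By Lemma~\ref{lem:conc}(a), $T_1/N^2$ and $T_2/N^3$ are within $c'N/K$ of their means outside an event of probability $Ce^{-cN^4/K^2}+Ce^{-4N}$. The same lemma gives $\E T_1^2=(\E T_1)^2(1+O(N^{-2}))$. Since $N^{-2}$ is much smaller than $N/K$, (a) follows.
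\end{proof}

The two sets are disjoint, which proves Theorem~\ref{thm:limit}(i).

For (ii) we may assume that $N^3/K^2$ exceeds a large constant. The event $\mathcal F=\{X\in\mathcal T_X,\ Z\in\mathcal T_Z\}$ then has $\P[\mathcal F^c]\le Ce^{-4N}$, and conditioning on $\mathcal F$ or on $\mathcal F^c$ preserves equivariance. By the Cauchy--Schwarz inequality and \eqref{eq:bad} for $X$, the contribution of $\mathcal F^c$ to the correlation is at most $Ce^{-N/2}\le Ce^{-cN^3/K^2}$. By \eqref{eq:schur} and the Cauchy--Schwarz inequality again, it now suffices to prove that on $\mathcal F$,
\begin{align}\label{eq:overlap}
|h_n(ZX^\dagger)|^2\le e^{-cN^3/K^2}\,h_n(XX^\dagger)\,h_n(ZZ^\dagger).
\end{align}

The unit vectors $v=\sigma/\|\sigma\|_2$ and $v'=\phi/\|\phi\|_2$ have entries $O(N^{-1/2})$ on $\mathcal F$. Therefore
\[
\frac{\theta N}{3K}\le N\Big|\sum_j(v_j^4-v_j'^4)\Big|\le C\|v-v'\|_2 .
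\]
So $\langle v,v'\rangle^2\le\gamma:=1-cN^2/K^2$, where we may take $\gamma\ge1/2$. Von Neumann's trace inequality and H\"older's inequality for Schatten norms give
\[
|\Tr ZX^\dagger|^2\le\gamma\,T_1(X)T_1(Z),\qquad|\Tr[(ZX^\dagger)^r]|^2\le T_r(X)T_r(Z)\quad(r\ge2).
\]
Write $T_r=T_r(X)$, and define
\[
g_k(y)=[u^k]\exp\Big(\frac{yuT_1}2+\sum_{r\ge2}\frac{u^rT_r}{2r}\Big).
\]
The function $h_n(Q)$ is a polynomial with positive coefficients in the traces $\Tr Q^r$. The Cauchy--Schwarz inequality over its monomials gives $|h_n(ZX^\dagger)|^2\le g_n(\gamma)h_n(ZZ^\dagger)$.

Differentiating in $u$ gives $2kg_k=yT_1g_{k-1}+\sum_{r\ge2}T_rg_{k-r}$. Use this for $k=n$ and $k=n-1$, together with $T_r\le\|X\|^2T_{r-1}$. For $y\in[1/2,1]$ we get
\[
2ng_n\le(T_1+4n\|X\|^2)g_{n-1}\le CT_1g_{n-1}=2C\,\frac{dg_n}{dy},
\]
where the second inequality is Lemma~\ref{lem:sep}(b). Integrating, $g_n(\gamma)\le e^{-cn(1-\gamma)}g_n(1)$. Since $g_n(1)=h_n(XX^\dagger)$, this proves \eqref{eq:overlap}. \qed

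\section{Hardness argument}\label{sec:hard}

We return to the notation of Section~\ref{sec:hide}, with $m=\lfloor K^{2/3}\rfloor$ and $\rho=\nu_N^{-1/n}$. Set
\[
Z_t=(1-t)Z+tX/\rho,\qquad t_*=\frac1{2mK}.
\]
The plan is to query the sampler at $Z_t$ for a few $t\in[0,t_*]$ and extrapolate to $t=1$. By Proposition~\ref{prop:taylor}, a polynomial of low degree suffices. We first have to realize $Z_t$ in an interferometer on which the sampler can be trusted.

Define $A,B,S,\Gamma$ from the output $U$ of the exchange, and let
\[
\ev'=\{\sigma_1\le\rho\sqrt K\,\lambda_{\min}(S)\}.
\]
This event can be tested by the algorithm and is determined by $(B,\sigma)$. On $\ev$ we have $\lambda_{\min}(S)\ge1/2$ and $\sigma_1\le C\sqrt m$, so $\ev\subset\ev'$ for large $K$.

\begin{lem}[instance generation]\label{lem:dom}
Let $0\le t\le t_*$. On $\ev'$ one can generate in polynomial time a unitary $U_t$ with $Z_m(U_t)=Z_t$, such that the measure $\P[U_t\in\cdot\,,\ \ev']$ is at most twice Haar measure.
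\end{lem}

\begin{proof}
On $\ev'$ we have $\Gamma(S,X/\rho)\ge0$, and hence
\begin{align}\label{eq:convex}
\Gamma_t:=\Gamma(S,Z_t)=(1-t)\Gamma+t\,\Gamma(S,X/\rho)\ge(1-t)\Gamma .
\end{align}
Both $\Gamma$ and $\Gamma_t$ commute with the map $(x,y)\mapsto(\bar y,\bar x)$ on $\C^m\oplus\C^m$. So $\Gamma_t^{1/2}\Gamma^{-1/2}\hat A$ has the form $\hat A_t$ for an $m\times K$ matrix $A_t$. From $\frac MK\hat A_t\hat A_t^\dagger=\Gamma_t$ we read off $A_tA_t^\dagger=AA^\dagger$ and $MK^{-1/2}A_tA_t^T=Z_t$. Thus $(A_t\;B)$ has orthonormal rows. Complete them to a unitary $U_t$ uniformly at random.

This procedure builds $U_t$ from the triple $(B,Z_t,\Gamma^{-1/2}\hat A)$, and it would give a Haar random matrix if $Z_t$ were replaced by $Z$. By \eqref{eq:haar} and Lemma~\ref{lem:gram}(a), the third entry is independent of $(B,Z,\sigma)$, and $Z$ has density $f(\cdot|S)$ given $(B,\sigma)$. It therefore suffices to show that, given any $(B,\sigma)$ in $\ev'$, the density of $Z_t$ is at most $2f(\cdot|S)$.

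For fixed $\sigma$, the map $Z\mapsto Z_t$ keeps the Takagi vectors and sends $\phi$ to $(1-t)\phi+t\sigma/\rho$. It is injective on the matrices with distinct positive singular values. In Takagi coordinates, Lebesgue measure on $\sym_m$ is proportional to
\[
\prod_j\phi_j\prod_{i<j}(\phi_i-\phi_j)(\phi_i+\phi_j)\,d\phi\,dV .
\]
Since $\sigma$ is positive and decreasing, each of the $m^2$ linear factors is multiplied by at least $1-t$. So the Jacobian of the map is at least $(1-t)^{m(m+1)}$. Also, \eqref{eq:dens} and \eqref{eq:convex} give $f(Z_t|S)\ge(1-t)^{2m\kappa}f(Z|S)$. As $m(m+1)+2m\kappa\le mK$, the density of $Z_t$ is at most $(1-t)^{-mK}f(\cdot|S)\le2f(\cdot|S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
A hafnian can be computed in time $2^N\poly(N)$, so we may assume that $N$ is large and $\delta\ge2^{-N}$. Pad the input to $X\sim\gs m$, run the singular value exchange, and abort if $\ev'$ fails. Since $m\ge N^{1+2a/3}-1$, we have $\eta=O(N^{-a/3})$, and \eqref{eq:E} gives $\P[\ev^c]\le\delta/3$.

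\medskip\noindent\emph{1. Extrapolation.}
For real $t$ let $F(t)=|H_\nb(\rho Z_t)|^2=\sum_jF_jt^j$. The goal is to estimate $F(1)=|H_\nb(X)|^2$. We have $F_j=\sum_i\alpha_i\bar\alpha_{j-i}$, so Proposition~\ref{prop:taylor} gives $\E[|F_j|;\ev]\le CN^{-aj/4}$. Choose an integer $k\ge1$ with
\begin{align}\label{eq:k}
\sum_{j>k}\E[|F_j|;\ev]\le\frac{\varepsilon\delta}6,\qquad k=O\left(1+\frac{\log(1/\varepsilon\delta)}{\log N}\right).
\end{align}
Take the nodes $t_i=it_*/k$ for $0\le i\le k$, and the Lagrange weights $\ell_i=\prod_{j\ne i}(1-t_j)/(t_i-t_j)$. Then
\begin{align}\label{eq:weights}
\sum_i|\ell_i|\le\sum_i\frac{(k/t_*)^k}{i!\,(k-i)!}\le(2e/t_*)^k=\poly(N,1/\varepsilon,1/\delta),
\end{align}
where we used $1/t_*\le\poly(N)$ and \eqref{eq:k}.

The extrapolation error $1-\sum_i\ell_it_i^j$ of the monomial $t^j$ is zero for $j\le k$. For $j>k$, Newton's formula expresses it as $\prod_i(1-t_i)$ times the complete homogeneous symmetric polynomial of degree $j-k-1$ in $(t_0,\dots,t_k,1)$. That polynomial is at most $\prod_i(1-t_i)^{-1}$, so the error lies in $[0,1]$. By \eqref{eq:k} and Markov's inequality,
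\begin{align}\label{eq:extra}
\P\Big[\Big|F(1)-\sum_i\ell_iF(t_i)\Big|>\frac\varepsilon2,\ \ev\Big]\le\frac\delta3 .
\end{align}

\medskip\noindent\emph{2. Estimating the values $F(t_i)$.}
The probability of detecting exactly $N$ photons is
\[
P_N=\binom{K/2+n-1}n\frac{\tanh^Ns}{\cosh^Ks}\ge cN^{-1/2},
\]
by Stirling's formula and $K\sinh^2s=N\le K$. By \eqref{eq:prob} and \eqref{eq:nu}, all $N$-photon patterns have the same Haar mean probability, namely $\bar p=P_N/\binom{M+N-1}N$. Moreover $p_\nb(U_t)=\bar p\,F(t)$.

For each $i$, generate $U_{t_i}$ by Lemma~\ref{lem:dom}. Apply one independent uniformly random permutation to its rows and to $\nb$, obtaining $(U',\nb')$. Write $p_i=p_{\nb'}(U')=\bar pF(t_i)$ and $q_i=q_{\nb'}(U')$. On $\ev'$, the law of $(U',\nb')$ is at most twice the product of Haar measure and the uniform measure on rearrangements of $\nb$. The guarantee on the sampler therefore gives
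\begin{align}\label{eq:sampler}
\E\big[|p_i-q_i|+\beta q_i;\ \ev'\big]\le\frac{2(2\beta+\beta)}{\pi(\nb)\binom{M+N-1}N}=\frac{6\beta\,\bar p}{\pi(\nb)P_N}.
\end{align}
Stockmeyer's algorithm \cite{Sto}, with an $\mathsf{NP}$ oracle and in time $\poly(N,1/\beta)$, returns $\tilde q_i$ such that $|\tilde q_i-q_i|\le\beta q_i$ except with probability $\beta$.

\medskip\noindent\emph{3. The output.}
Return $\sum_i\ell_i\tilde q_i/\bar p$. By \eqref{eq:weights}, we can choose $1/\beta=\poly(N,1/\varepsilon,1/\delta,1/\pi(\nb))$ so that
\[
(k+1)\beta\le\frac\delta6,\qquad\frac{6\beta}{\pi(\nb)P_N}\sum_i|\ell_i|\le\frac{\varepsilon\delta}{12}.
\]
By \eqref{eq:sampler} and Markov's inequality, the probability that $\ev$ holds and the output differs from $\sum_i\ell_iF(t_i)$ by more than $\varepsilon/2$ is at most $\delta/3$. Combining this with \eqref{eq:extra} and $\P[\ev^c]\le\delta/3$, the output is within $\varepsilon$ of $F(1)$ with probability at least $1-\delta$.

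Finally, if $M\ge N^2$ and $\nb=(1,\dots,1)$, then
\[
\frac1{\pi(\nb)}=\prod_{j=0}^{N-1}\frac{M+j}{M-j}\le\exp\frac{N(N-1)}{M-N}\le e ,
\]
which proves the last assertion.
\end{proof}

\end{document}
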